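# A Phase Transition for Predicting Unseen Perturbation Combinations from Unpaired Snapshots of Sparse Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent dynamical causal models are meant to predict how cells respond to untested combinations of perturbations. If cells could be followed over time, single perturbations would suffice. Sequencing destroys the cell, so only unpaired snapshots are available. We show that prediction from snapshots undergoes a phase transition.

We consider $d$ measured latent programs with independent initial values, additive Gaussian noise and perturbations that each target one program. Each program has at most $r$ regulators and $\Delta\ge r$ targets. Its regulatory input is an arbitrary function bounded by $\beta$ noise standard deviations.

If $r^3\Delta\beta^2$ is below an absolute constant, combinations of $O(\log(d/\varepsilon))$ perturbations determine the joint latent law under every combination, to total variation $\varepsilon$ and uniformly in the observation time. The decoder may be known, or the targeted programs may be identified by two knockouts each. With a known decoder and bounded noise parameters, polynomially many cells suffice, although we give no efficient algorithm.

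If $\beta\le1$ and $\Delta\beta^2\ge10$, combinations of order $\Omega(d)$ are necessary in the worst case, already for $r=4$. With $O(\log\Delta)$ regulators, every non-adaptive design needs $e^{\Omega(d)}$ conditions. Both lower bounds hold with a known decoder, a known graph and infinitely many cells.

## 1 Introduction

A screen on $d$ cellular programs can test only a small fraction of the exponentially many combinations of perturbations. Causal models promise to supply the rest: each perturbation edits one mechanism, and the edits compose. Jiang et al. [1] developed this idea for time-resolved single-cell data. Their model has latent programs, sparse lagged regulation, Gaussian innovations and a nonlinear decoder. Their goal is the law of expression under unseen perturbations.

**Existing Work.** The identifiability theorem of [1] assumes that the transition law $p(\mathbf x^t\mid\mathbf x^{t-1},\mathbf u)$ is known. Recent guarantees for interventional state-space models also use trajectories [2]. The extrapolation guarantees in [3, 4] concern static models.

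**Challenges.** Snapshots do not reveal transition laws. The regulators of a measured state lie in the unobserved past, and every earlier time adds a layer of hidden confounders. Even with known latent coordinates, different mechanisms can produce the same snapshots. A prediction guarantee must therefore compare models whose hidden parts have nothing in common.

**Implications.** Identifying the latent variables does not settle whether unseen perturbations can be predicted. The answer depends on $\Delta\beta^2$, which measures how much information a program can pass to its targets in one step.

**Contributions.** For the model of §3, we prove the following.

- *Prediction below the threshold.* If $r\le\Delta$ and $r^3\Delta\beta^2\le c_0$, screens of logarithmic order determine the latent snapshot law under all combinations, up to a small error (Theorem 4.1). No genericity, smoothness of mechanisms or knowledge of the graph is needed. Two knockouts per targeted program extend this to unknown decoders, for the law of the targeted programs (Corollary 4.2).
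- *Lower bounds.* Logarithmic order is necessary at every signal strength. If $\beta\le1$ and $\Delta\beta^2\ge10$, linear order is necessary. For each fixed $r\ge4$, this locates the transition up to a constant factor. With $r=O(\log\Delta)$, exponentially many non-adaptive conditions are necessary (Theorem 4.3).
- *A finite-sample guarantee.* Below the threshold, with a known decoder and bounded noise parameters, a random pooled screen with polynomially many cells predicts all combinations at once (Theorem 5.1).
- *A local-to-global inequality.* Below the threshold, two snapshot laws with close small marginals are close in total variation, however many hidden layers produced them (Lemma A.1). This is the main technical step.

## 2 Related Work

### 2.1 Perturbation prediction and snapshot dynamics

Zhang et al. [3] predict combinations of soft interventions under polynomial decoders. Von Kügelgen et al. [4] treat additive shifts of a Gaussian latent vector under invertible decoders. Šola et al. [5] extrapolate interactions from axis-aligned data. Bravo-Hermsdorff et al. [6] combine interventions when the observed law factorizes in a known way. Snapshots generally lose this factorization once the past is integrated out.

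Snapshots identify dynamics in several special settings. These include linear diffusions in observed coordinates [7], smooth transport maps probed by generic densities [8], and latent flows with scaled isometric decoders [9]. In our setting the mechanisms need not be identifiable. We know of no earlier threshold for the order of screen that prediction from snapshots requires.

### 2.2 Information flow in noisy networks

Thresholds of the form "degree times squared signal" go back to Kesten and Stigum [10] and Evans and Schulman [11]. Comparing a noisy channel with an erasure channel is the basis of [12–15]. We use that idea in the $\chi^2$ form of [16].

Those arguments rely on a common channel, whereas our two models have unrelated hidden channels. Our addition is a comparison that acts linearly on observable laws and can be repeated through time.

We also borrow several standard tools: polynomial interpolation [17], polymer expansions [18], identification from two interventions per node [19], and sparse parity systems that look uniform on small sets [20, 21].

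## 3 Setup and Latent Dynamical Causal Model

### 3.1 Problem Setup

As in [1], programs are either *responsive* or *invariant*. A condition $\mathbf u$ gives each responsive program $j$ a label $u_j\in\{0,\dots,q\}$, where $0$ means unperturbed. Invariant programs always have label $0$. Labels stay fixed over time.

The *order* of $\mathbf u$ is its number of nonzero labels. A *design* is a set of conditions. The *screen of order $m$* is the design of all conditions of order at most $m$.

For each condition in a design, we observe the law of $\mathbf x^t$ at individual times. We want that law under every other condition.

### 3.2 A Latent Dynamical Causal Model

The programs and observations follow

$$
z_j^t=f_j\big(\mathbf z^{t-1}_{\mathrm{pa}(j)},u_j\big)+\mu_j(u_j)+\sigma_j(u_j)\,\xi_j^t,
\qquad
\mathbf x^t=\mathbf g(\mathbf z_O^t). \tag{1}
$$

- **Exogenous variables.** The $\xi_j^t$ are independent standard Gaussians, and $\sigma_j>0$. The coordinates of $\mathbf z^0$ are independent of each other and of the noise. Their laws are arbitrary but do not depend on $\mathbf u$.
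- **Latent dynamics.** The $f_j$ are measurable, and the parent graph may contain cycles and self-loops. A perturbation may change the mechanism, mean and variance of its target.
- **Observation model.** The set $O$ of measured programs has size $d$ and contains all responsive programs. The decoder $\mathbf g$ is Borel and injective. Any finite number of invariant programs may be unmeasured.

This is the model of [1], specialized to single-target perturbations and independent initial coordinates, and extended to allow unmeasured programs.

Write $P^{\mathbf u,t}$ for the law of $\mathbf z_O^t$, and $P_B^{\mathbf u,t}$ for its marginal on $B\subseteq O$. We write $\|\cdot\|$ for the total variation norm of a signed measure, so that $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$. Under a shared decoder, this distance is the same for latent laws and expression laws.

## 4 Theoretical Guarantee: A Threshold for Prediction

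**Assumption 4.1 (Sparse Regulation).** Every program has at most $r$ parents and at most $\Delta$ children.

**Assumption 4.2 (Bounded Signal).** For every program $j$ and label $a$, we have $|f_j(\cdot,a)|\le\beta\,\sigma_j(a)$.

Let $\mathcal M(r,\Delta,\beta)$ be the class of models satisfying both assumptions. The next assumption is needed only to handle an unknown decoder.

**Assumption 4.3 (Two Knockouts).** For every responsive $j$, we have $f_j(\cdot,1)=f_j(\cdot,2)=0$, $\sigma_j(1)=\sigma_j(2)$ and $\mu_j(1)\ne\mu_j(2)$.

**Theorem 4.1 (Logarithmic Order Suffices).** There is an absolute constant $c_0>0$ with the following property. Let $1\le r\le\Delta$ and $r^3\Delta\beta^2\le c_0$. Take two models in $\mathcal M(r,\Delta,\beta)$ with the same measured programs and the same labels, and fix $t\ge1$. If $P^{\mathbf u,t}=\hat P^{\mathbf u,t}$ for every $\mathbf u$ of order at most $m$, then

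$$
\max_{\mathbf u}\ \mathrm{TV}\big(P^{\mathbf u,t},\hat P^{\mathbf u,t}\big)\le C\sqrt d\,e^{-cm}. \tag{2}
$$

The constants $C,c>0$ depend only on $r$ and $\Delta$. The two models may differ in their graphs, mechanisms, noise parameters, initial laws and unmeasured programs.

**Corollary 4.2 (Unknown Decoders).** Let $r,\Delta,\beta$ be as above. Take two models in $\mathcal M(r,\Delta,\beta)$ with the same labels and arbitrary decoders, both satisfying Assumption 4.3. Suppose their expression laws agree at time $1$ under all single knockouts, and at time $t$ on the screen of order $m$.

Then their responsive programs agree almost surely up to scaling and shift. In these common coordinates, (2) holds for the joint law of the responsive programs. If both decoders read only responsive programs, (2) holds for the law of $\mathbf x^t$.

For the lower bounds, fix $\varepsilon>0$. We say that a design *fails* on a class if the class contains two models such that:

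- their snapshots coincide at all times, under every condition of the design;
- under some other condition, their snapshots have $\mathrm{TV}\ge1-\varepsilon$ at every $t\ge2$.

**Theorem 4.3 (Lower Bounds).** Let $0<\beta\le1$ and $q=2$, and let all $d$ programs be responsive. The following hold for all sufficiently large $d$, with $c>0$ depending only on $\beta$ and $\Delta$.

1. On $\mathcal M(3,3,\beta)$, the screen of order $\lfloor c\log d\rfloor$ fails. So does every design with at most $d^c$ conditions.
2. If $\Delta\beta^2\ge10$, the screen of order $\lfloor cd\rfloor$ fails on $\mathcal M(4,\Delta,\beta)$.
3. If $\Delta\beta^2\ge10$ and $r=\lceil3\log_2\Delta\rceil+12$, every design with at most $e^{cd}$ conditions fails on $\mathcal M(r,\Delta,\beta)$. If such a design is drawn at random, independently of the model, one fixed pair of models witnesses its failure with probability at least $1-\varepsilon$.

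In each case the two models have real-analytic mechanisms and satisfy Assumption 4.3. They share the identity decoder, the graph, the initial law and all noise parameters.

Assumption 4.2 also bounds self-regulation. At a fixed horizon this restriction can be removed, at the price of a threshold that we do not claim is sharp.

**Proposition 4.4 (Arbitrary Self-Regulation).** Add an arbitrary measurable term $a_j(z_j^{t-1},u_j)$ to each equation in (1), in both models. For every $r,\Delta,t$ there are $\beta_0,C,c>0$ with the following property. If $\beta\le\beta_0$, agreement at time $t$ on the screen of order $m$ implies

$$
\max_{\mathbf u}\mathrm{TV}\big(P^{\mathbf u,t},\hat P^{\mathbf u,t}\big)\le Cd\,e^{-cm}.
$$

Appendices A–D contain the proofs.

**Proof sketch.** Theorem 4.1 has two parts. First, analytic continuation in the probability of applying each perturbation transfers agreement of small marginals from the screen to every condition.

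Second, we pass from small marginals to the joint law. A measurement with signal $\beta$ is no more informative than a strongly amplified measurement that is kept with probability $O(\beta^2)$. We make this replacement, merge the survivors that share a regulator, step back in time, and repeat. Each round multiplies the survival probability by $O(r^2\beta^2)$ and the number of possible neighbors by $r\Delta$. Below the threshold only small groups survive, and the models nearly agree on those.

The lower bounds hide the signs of mechanisms in sparse parity relations. These relations become visible only when many perturbations act together.

**Justification of Assumptions 4.1–4.3.** Sparsity is the structure that the regularizer of [1] encourages. Bounded signals describe saturating regulation. They do not limit how far a perturbation moves the mean or variance of its own target. Assumption 4.3 asks for two parent-removing interventions of different strengths per responsive program, in the spirit of [19].

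**Insights.** When all programs are measured, the transition kernels of $\mathbf x^t$ satisfy

$$
\frac{dQ_{\mathbf u}}{dQ_{\mathbf 0}}=\prod_j\frac{dQ_{u_j\mathbf e_j}}{dQ_{\mathbf 0}} .
$$

So paired data from $2d+1$ conditions determine every combination in the models of Theorem 4.3, while snapshots can require $e^{\Omega(d)}$ conditions.

These models also satisfy the rank and isolation assumptions of [1], and its alignment assumption is vacuous for them. Those assumptions therefore do not ensure prediction from snapshots, even when the latent variables are known exactly.

## 5 Methodology: Local Distribution Matching

Suppose the decoder is known. Fix $H\ge1$, and let $\mathcal M_H$ consist of the models in $\mathcal M(r,\Delta,\beta)$ with $|\mu_j|\le H$ and $H^{-1}\le\sigma_j\le H$.

**Design.** Give each of $n$ cells an independent, uniformly random condition, and measure it once at time $t\ge1$.

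**Statistics.** Take a nonempty set $B\subseteq O$, a set $S$ of responsive programs and a label pattern $v$ on $S$. Define

$$
M_{B,S,v}=\Pr(\mathbf z_B^t\in\cdot\,,\ \mathbf u_S=v),
$$

and let $M^{(n)}_{B,S,v}$ be its empirical version. We compare these measures in the Gaussian-kernel maximum mean discrepancy [22],

$$
\|\lambda\|_{\mathrm{MMD}}^2=\mathbb E_{\omega\sim\mathcal N(0,H^2I)}\Big|\int e^{i\langle\omega,z\rangle}\lambda(dz)\Big|^2 .
$$

**Fitting rule.** Fix $\alpha\in(0,1)$. A model *fits* if, for all $B,S,v$ and with $k=|B|+|S|$,

$$
\big\|\hat M_{B,S,v}-M^{(n)}_{B,S,v}\big\|_{\mathrm{MMD}}\le\frac{1+\sqrt{2x_k}}{\sqrt n},
\qquad x_k=\log\frac1\alpha+k\log\big(2d(q+2)\big). \tag{3}
$$

The rule does not pair cells across times or conditions.

**Theorem 5.1 (Polynomially Many Cells Suffice).** Let $1\le r\le\Delta$ and $r^3\Delta\beta^2\le c_0$, and let the true model lie in $\mathcal M_H$. With probability at least $1-\alpha$, the true model fits, and every fitting model in $\mathcal M_H$ satisfies

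$$
\max_{\mathbf u}\ \mathrm{TV}\big(P^{\mathbf u,t},\hat P^{\mathbf u,t}\big)\le C\sqrt d\,\Big(\frac{\log(2d/\alpha)}n\Big)^{c}.
$$

The constants $C,c>0$ depend only on $r,\Delta,q$ and $H$.

## 6 Conclusion and Limitations

For a fixed bound $r\ge4$ on the number of regulators, the worst-case order needed for prediction from snapshots changes from $\Theta(\log d)$ to $\Theta(d)$ as $\Delta\beta^2$ passes from a small constant to a large one.

The results have several limits.

- We locate the threshold only up to a factor $O(r^3)$, and the exponential lower bound uses $O(\log\Delta)$ regulators.
- The lower bounds concern worst-case models, and the bounds on the number of conditions concern non-adaptive designs.
- With an unknown decoder that also reads invariant programs, we predict only the responsive block.
- Theorem 5.1 needs a known decoder, its exponent is not optimized, and we give no efficient way to find a fitting model.
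- Predictions concern new combinations of the available perturbations, at the observed time.

We report no experiments.

## References

1. W. Jiang, Y. Liu, E. Gao, E. Abbasnejad, L. Yao, J. Q. Shi. Learning latent dynamical causal processes for single-cell perturbation prediction. arXiv:2605.25581, 2026.
2. H. M. Tolle, C. Balsells-Rodas, Y. Wang, P. A. M. Mediano, A. Nejatbakhsh. Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113, 2026.
3. J. Zhang et al. Identifiability guarantees for causal disentanglement from soft interventions. NeurIPS, 2023.
4. J. von Kügelgen et al. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.
5. M. Šola, X. Shen, P. Bühlmann. Distributional extrapolation for interactions. arXiv:2608.19849, 2026.
6. G. Bravo-Hermsdorff et al. Intervention generalization: A view from factor graph models. NeurIPS, 2023.
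7. V. Guan et al. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729, 2024.
8. J. Botvinick-Greenhouse, Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.
9. Identifiable feedback-controlled latent flow for unpaired single-cell spatio-temporal dynamics. arXiv:2612.35877, 2026.
10. H. Kesten, B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. Ann. Math. Statist., 1966.
11. W. Evans, L. Schulman. Signal propagation and noisy circuits. IEEE Trans. Inf. Theory, 1999.
12. A. Samorodnitsky. On the entropy of a noisy function. IEEE Trans. Inf. Theory, 2016.
13. Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
14. Y. Polyanskiy, Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. Math. Stat. Learn., 2020.
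15. E. Abbe, E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. Ann. Appl. Probab., 2020.
16. A. Makur, Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. IEEE Trans. Inf. Theory, 2018.
17. A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
18. R. Kotecký, D. Preiss. Cluster expansion for abstract polymer models. Comm. Math. Phys., 1986.
19. J. von Kügelgen et al. Nonparametric identifiability of causal representations from unknown interventions. NeurIPS, 2023.
20. R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
21. G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS, 2008.
22. A. Gretton et al. A kernel two-sample test. JMLR, 2012.

## Appendix A: From Small Marginals to the Joint Law

Throughout the appendices, $C$ may change from line to line. In this appendix it is absolute.

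**Lemma A.1.** Let $\beta>0$ and $r^3\Delta\beta^2\le c_0$. Fix a condition and a time $t\ge1$. Let $P^1,P^2$ be the laws of $\mathbf z_O^t$ in two models from $\mathcal M(r,\Delta,\be)$ with $\be=\beta$. Suppose that, for some $\Lambda\ge1$,

$$
\|P^1_B-P^2_B\|\le\delta\Lambda^{|B|}\qquad\text{for all nonempty }B\subseteq O.
$$

Then $\|P^1-P^2\|\le C\sqrt d\,\delta^{\theta/4}$, where $\theta=1/\log(C\Lambda/\beta^2)$.

*Proof.* For densities $p_1,p_2$, put

$$
J=\int\frac{(p_1-p_2)^2}{p_1+p_2}.
$$

Cauchy–Schwarz gives $\|p_1-p_2\|^2\le2J$. Both partial derivatives of the integrand are bounded by $3$ in absolute value. So $J$ is $3$-Lipschitz in each argument.

**Step I: Readouts and three operations.**

A *readout* at depth $\ell$ with support $B\subseteq O$ is a pair of Markov kernels $K^1,K^2$ into a common space. The kernel $K^i$ takes as input the state $y=\mathbf z^{t-\ell}$ of model $i$. It depends only on the depth-$\ell$ ancestors of $B$, meaning the programs with a directed path of length $\ell$ into $B$.

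A family of readouts with disjoint supports is sampled independently given $y$. This produces one joint law in each model. We write $J$ for the divergence between these two laws, and $\mathrm{Err}$ for the norm of their difference. Passing to a subfamily cannot increase $\mathrm{Err}$.

A readout has *sensitivity* at most $s$ if, in each model, there are $s_k\ge0$ with $\sum_ks_k\le s$ and

$$
K(\cdot\mid y)\le e^{s_k}K(\cdot\mid y')\qquad\text{whenever $y,y'$ differ only in coordinate }k.
$$

Applying a further kernel to the output preserves this bound. The bound implies that the density of $K(\cdot\mid y)$ with respect to its own marginal lies in $[e^{-s},e^s]$.

*(a) Merging and stepping back.* Call two measured programs *$\ell$-adjacent* if they share a depth-$\ell$ ancestor in either model. Each has at most $D_\ell=2(r\Delta)^\ell$ such neighbors. Call two readouts adjacent if their supports contain adjacent programs.

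Merge each connected component of readouts into a single vector-valued readout. Sensitivities add. In each model, the merged readouts depend on disjoint sets of coordinates of $\mathbf z^{t-\ell}$.

If $\ell=t$, the merged readouts are therefore independent. If $\ell<t$, they are independent given $\mathbf z^{t-\ell-1}$, and integrating out $\mathbf z^{t-\ell}$ turns them into readouts at depth $\ell+1$. The joint laws do not change.

This integration multiplies sensitivity by at most $r\beta$. To see this, let $F>0$ be a function on $\mathbb R$ whose logarithm has oscillation at most $s_k$. The derivative of $a\mapsto\log\mathbb EF(a+\xi)$ equals the mean of the Gaussian law tilted by $F(a+\cdot)$. Every intermediate tilt gives $\log F$ variance at most $s_k^2/4$, so the tilted law has relative entropy at most $s_k^2/8$. By the Donsker–Varadhan inequality, its mean is at most $s_k/2$ in absolute value.

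Changing one coordinate of $\mathbf z^{t-\ell-1}$ moves the standardized mean of each child $k$ by at most $2\beta$. Treating the children one at a time, the logarithm of any output probability changes by at most $\beta\sum_{\text{children }k}s_k$. Now sum over the changed coordinate. Each $s_k$ is counted at most $r$ times.

*(b) Matching.* Let a readout have marginals $\nu^1,\nu^2$, and put $E=\|\nu^1-\nu^2\|$. In model $i$, keep its value with probability $d(\nu^1\wedge\nu^2)/d\nu^i$. Otherwise replace it by a new symbol.

The two marginals are now equal. Each joint law moves by at most $E$, so $J$ changes by at most $6E$. We call $E$ the *cost* of the matching. For any subfamily containing this readout, $\mathrm{Err}$ grows by a factor of at most $3$.

*(c) Thinning.* Suppose a readout has the same marginal $\nu$ in both models. Suppose also that all its conditional densities $k(w)=dK(\cdot\mid y)/d\nu$ lie in $[1/R(w),R(w)]$, for a function $R>1$. Put

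$$
\eta_0=4\int R(R-1)^2\,d\nu,\qquad
\rho=\frac{4R(R-1)^2}{\eta_0}\,\nu,\qquad
m_k=\frac{k-1}{2(R-1)}\in\Big[-\frac12,\frac12\Big].
$$

The *amplified* readout draws $w\sim\rho$, together with a sign $b$ of mean $m_k(w)$. Its law is $A(k\nu)$, where $A$ is the signed kernel

$$
A\delta_{w_0}(dw,b)=\frac{\rho(dw)}2\Big(1-\frac b{2(R(w)-1)}\Big)+\frac{b\,R(w_0)(R(w_0)-1)}{\eta_0}\,\delta_{w_0}(dw).
$$

The same linear map $A$ acts in both models. It satisfies

$$
\|A\delta_w\|\le h(w):=1+\frac2{\eta_0}\Big(R(w)(R(w)-1)+\int R(R-1)\,d\nu\Big). \tag{4}
$$

For any $\eta\in[\eta_0,1]$, we claim that

$$
J\le(1-\eta)\,J(\text{readout deleted})+\eta\,J(\text{readout amplified}). \tag{5}
$$

Condition on the values of the other readouts, and let $a_1,a_2$ be their joint densities in the two models. The remaining readout then has conditional densities $k_1,k_2\in[1/R,R]$, since these are mixtures of the original densities. Put $\bar k=(a_1k_1+a_2k_2)/(a_1+a_2)$. Expanding the square gives

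$$
\int\frac{(a_1k_1-a_2k_2)^2}{a_1k_1+a_2k_2}\,d\nu
=\frac{(a_1-a_2)^2}{a_1+a_2}+\frac{4a_1^2a_2^2}{(a_1+a_2)^3}\,I,
\qquad I=\int\frac{(k_1-k_2)^2}{\bar k}\,d\nu .
$$

Because $A$ is linear, the same identity holds after amplification, with $I$ replaced by

$$
\int\frac{(m_{k_1}-m_{k_2})^2}{1-m_{\bar k}^2}\,d\rho\ \ge\ \frac1{\eta_0}\int R\,(k_1-k_2)^2\,d\nu\ \ge\ \frac I{\eta_0}.
$$

Integrating over the other readouts proves (5). To *thin* a readout means to amplify it with probability $\eta$ and delete it otherwise. By (5), thinning cannot decrease the expected value of $J$.

**Step II: The procedure.**

Each surviving readout will carry a weight $\omega\ge1$ and have sensitivity at most $2\omega$. All thinning coins are independent of each other and of the models.

*Depth one.* Start with the $d$ readouts $z_j^t$. In model $i$, the conditional density of $z_j^t$ with respect to its marginal lies in $[1/R^i,R^i]$, where

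$$
R^i(w)=\exp\big(2\beta|w-\mu_j|/\sigma_j+\beta\big).
$$

Match each readout. By Jensen's inequality, the density bound persists if $R^i$ is replaced by its conditional expectation given the matched value. Let $R$ be the larger of the two resulting functions.

The functions $R(R-1)^2$ and $R^5$ are increasing and convex on $[1,\infty)$. Jensen's inequality and Gaussian moment bounds therefore give

$$
4\beta^2\le\eta_0\le C_1\beta^2,\qquad \int R^5\,d\nu\le C .
$$

Here $C_1$ is absolute. By (4), also $\int h^2R\,d\nu\le C\beta^{-4}$.

Thin with $\eta=C_1\beta^2$, which is at most $1$ for small $c_0$. The sign probabilities lie in $[1/4,3/4]$ and depend on at most $r$ coordinates. A survivor thus has sensitivity at most $r\log3$, and we give it weight $r$.

*From depth $\ell<t$ to depth $\ell+1$.* Merge, step back, and match every resulting readout. A readout formed from weights $\omega_1,\dots,\omega_k$ has sensitivity at most $s=2r\beta\sum_i\omega_i$. Put $x=3s$.

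- If $x>1$, keep the readout and give it weight $x$.
- If $x\le1$, thin it with $R=e^s$ and $\eta=x^2$. This is allowed because $4e^s(e^s-1)^2\le9s^2$ for $s\le1/3$. Give a survivor weight $1$.

In the second case, changing coordinate $i$ changes the logarithm of a sign probability by at most $Rs_i/(R-1)$. The new sensitivity is therefore at most $Rs/(R-1)\le2$, as required. Moreover, (4) gives $h\le1+1/s\le1+1/(2\beta)$.

In both cases,

$$
(\text{survival probability})\cdot(\text{new weight})^2=36r^2\beta^2\Big(\sum_i\omega_i\Big)^2. \tag{6}
$$

*Depth $t$.* Merge and match once more. The resulting readouts are independent and have equal marginals, so $J=0$. Combining (b) and (c),

$$
J(P^1,P^2)\le6\,\mathbb E\,[\text{total cost of all matchings}]. \tag{7}
$$

**Step III: The cost of one matching.**

Record the *history* of each surviving readout as a tree. A history at depth $1$ is a single program. A history at depth $\ell+1$ consists of a connected family of depth-$\ell$ histories with disjoint supports. Write $|T|$ for the size of the support of a history $T$, and $n(T)\ge|T|$ for its number of vertices.

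Consider a readout merged from $T_1,\dots,T_k$. Let $B$ be its support and put $n=\sum_in(T_i)$. Follow the subfamily of readouts from which it was built.

After the depth-one matchings, this subfamily has laws $\lambda^1,\lambda^2$ with $\|\lambda^1-\lambda^2\|\le(3\Lambda)^{|B|}\delta$. After the depth-one amplifications, its error is at most

$$
\int\prod_{j\in B}h_j\,d|\lambda^1-\lambda^2|
\le\|\lambda^1-\lambda^2\|^{1/2}\Big(2\prod_{j\in B}\int h_j^2R_j\,d\nu_j\Big)^{1/2}.
$$

This uses Cauchy–Schwarz, conditional independence and the bound $k\le R$.

Every later vertex of the history multiplies the error by at most $3(1+1/(2\beta))$. So the cost of matching our readout is at most $\delta^{1/2}M^n$, where $M=C\Lambda/\beta^2\ge e$. The cost is also at most $2$. With $\theta=1/\log M$, it follows that

$$
\text{cost}\le2\big(\delta^{1/2}M^n\big)^\theta=2\delta^{\theta/2}e^n. \tag{8}
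$$

Similarly, each of the $d$ initial matchings costs at most $\min(2,\delta\Lambda)\le2e\,\delta^{\theta/2}$.

**Step IV: Counting histories.**

A history $T$ determines its weight $\omega(T)$ and the survival probability at each of its vertices. Let $\pi(T)$ be the product of these probabilities. Since the coins are independent, $T$ occurs with probability at most $\pi(T)$. Likewise, histories with disjoint supports all occur with probability at most the product of their $\pi$'s.

Put $v(T)=\pi(T)\,\omega(T)^2e^{n(T)}$. At depth one, $v(T)=eC_1r^2\beta^2$. If $T$ is built from $T_1,\dots,T_k$, then (6) and $(\sum_i\omega_i)^2\le4^{k-1}\prod_i\omega_i^2$ give

$$
v(T)\le36e\,r^2\beta^2\cdot4^{k-1}\prod_iv(T_i). \tag{9}
$$

Set

$$
C_2=\max(e^2C_1,\,36e),\qquad g_\ell=(C_2r^2\beta^2)^\ell,\qquad a_\ell=2^{1-\ell}.
$$

Take $c_0\le1/(16C_2)$. Then $4D_\ell g_\ell\le2^{-\ell}=a_\ell-a_{\ell+1}$.

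We prove two bounds by induction on $\ell$, for every $j\in O$:

$$
\sum_{T\ni j}v(T)\,e^{a_\ell|T|}\le g_\ell, \tag{10}
$$

$$
\sum_{\{T_1,\dots,T_k\}\ni j}4^{k-1}\prod_iv(T_i)\,e^{a_{\ell+1}|T_i|}\le g_\ell . \tag{11}
$$

The first sum runs over depth-$\ell$ histories whose support contains $j$. The second runs over connected families of depth-$\ell$ histories whose supports are disjoint and cover $j$.

Bound (10) holds for $\ell=1$. Assume it at depth $\ell$. Each family in (11) has a spanning tree, rooted at the history containing $j$. Let $Z_p(j)$ be the sum in (11) restricted to families that have such a tree of height at most $p$. Then $Z_0(j)\le g_\ell$.

The subtrees below the root attach through distinct programs adjacent to the support of the root. So if $Z_p\le g_\ell$ everywhere, then

$$
Z_{p+1}(j)\le\sum_{T\ni j}v(T)\,e^{a_{\ell+1}|T|}(1+4g_\ell)^{D_\ell|T|}
\le\sum_{T\ni j}v(T)\,e^{a_\ell|T|}\le g_\ell .
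$$

This proves (11). Together, (9) and (11) give (10) at depth $\ell+1$.

By (8) and (11), the expected cost of matching the readouts merged at depth $\ell$ is at most $2d\,g_\ell\,\delta^{\theta/2}$. Since $\sum_\ell g_\ell\le1$, inequality (7) gives $J(P^1,P^2)\le Cd\,\delta^{\theta/2}$. The lemma follows. ∎

## Appendix B: Proofs of Theorems 4.1 and 5.1 and Corollary 4.2

The class $\mathcal M(r,\Delta,\beta)$ grows with $\beta$. We may therefore assume $r^3\Delta\beta^2=c_0$, so that $\beta$ depends only on $r$ and $\Delta$. Since $r\le\Delta$, taking $c_0$ small ensures $e^2r\sqrt\beta\le1/2$.

Fix a nonempty $B\subseteq O$ of size $b$, and put $G(\mathbf u)=P_B^{\mathbf u,t}-\hat P_B^{\mathbf u,t}$. Fix also a target condition $\mathbf u^*$ and a product law $\bigotimes_i\pi_i$ on conditions. Define the measure-valued polynomial

$$
\mathbb G(w)=\int G\,d\bigotimes_i\big((1-w)\pi_i+w\delta_{u_i^*}\big)=\sum_Sw^{|S|}G_S .
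$$

Here $S$ runs over sets of responsive programs, and

$$
G_S=\int G\,d\Big(\bigotimes_{i\in S}(\delta_{u_i^*}-\pi_i)\otimes\bigotimes_{i\notin S}\pi_i\Big).
$$

Note that $\mathbb G(1)=G(\mathbf u^*)$.

**Lemma B.1.** Let $L\ge1$. If $\|G_S\|\le\delta_0L^{b+|S|}$ for all $S$, then

$$
\|G(\mathbf u^*)\|\le4(e^2L)^b\,\delta_0^{\gamma},
$$

where $\gamma>0$ depends only on $r$ and $L$.

*Proof.*

**Step I: Backward exploration.** All the laws $\mathcal N(a,1)$ with $|a|\le\beta$ dominate the minimum of the two extreme densities. That minimum has mass at least $1-\beta$.

We may therefore generate each update as follows. With probability $\beta$, declare it *open* and draw from a residual kernel that depends on the parents. Otherwise, draw from a law that depends only on the label. The open indicators are independent, and their law does not depend on $\mathbf u$.

Explore backward from $B$ at time $t$, visiting the parents of each open update encountered. Let $o$ denote an outcome of the exploration, $p_o$ its probability, and $V_o$ the set of programs visited. Given $o$, the law of $\mathbf z_B^t$ depends only on the labels in $V_o$.

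An outcome with $n$ open updates has $p_o\le\beta^n$ and $|V_o|\le b+rn$. The number of such outcomes is at most

$$
\binom{b+rn}{n}\le(1+1/r)^{b+rn}\,r^n .
$$

Summing over $n$ and over both models gives

$$
\sum_op_o^{1/2}e^{|V_o|/r}\le2e^{2b}\sum_{n\ge0}\big(e^2r\sqrt\beta\big)^n\le4e^{2b}=:\Gamma .
$$

**Step II: Analytic continuation.** For complex $w$, the measure $(1-w)\pi_i+w\delta_{u_i^*}$ has total mass $1$ and norm at most $|w|+|1-w|$. Hence $\|\mathbb G(w)\|\le\Gamma$ on the ellipse $|w|+|1-w|\le e^{1/r}$. This ellipse contains $0$ and $1$ in its interior.

An outcome $o$ contributes to $G_S$ only if $S\subseteq V_o$. So

$$
\|G_S\|\le2^{|S|}\sum_{o:\,V_o\supseteq S}p_o .
$$

Take the geometric mean of this bound and the hypothesis. For $|w|\le1/(4r\sqrt{2L})$, we get

$$
\|\mathbb G(w)\|\le(\delta_0L^b)^{1/2}\sum_op_o^{1/2}\big(1+|w|\sqrt{2L}\big)^{|V_o|}\le\Gamma\,(\delta_0L^b)^{1/2}.
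$$

The function $\log\|\mathbb G\|$ is subharmonic. Apply the two-constants theorem on the ellipse with this disc removed. Let $2\gamma\in(0,1)$ be the harmonic measure of the inner circle, seen from $w=1$. Then $\|\mathbb G(1)\|\le\Gamma(\delta_0L^b)^\gamma$. ∎

**Proof of Theorem 4.1.** Take $\pi_i=\delta_0$, the point mass at the unperturbed label. Then $G_S$ is an alternating sum of $2^{|S|}$ values of $G$, at conditions of order at most $|S|$. It vanishes when $|S|\le m$. In all cases, therefore, $\|G_S\|\le2\cdot2^{-m}4^{|S|}$.

Lemma B.1 gives

$$
\big\|P_B^{\mathbf u^*,t}-\hat P_B^{\mathbf u^*,t}\big\|\le8\,(4e^2)^{|B|}\,2^{-\gamma m}
$$

for all $B$ and $\mathbf u^*$. Lemma A.1 now gives (2). ∎

**Proof of Corollary 4.2.** Consider time $1$ under either single knockout of $j$. The variable $z_j^1$ is independent of the other programs, whose joint law is the same under both knockouts.

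The log-likelihood ratio between the two knockouts is thus a nonconstant affine function of $z_j$. An injective Borel decoder preserves likelihood ratios. The same observable ratio is therefore also a nonconstant affine function of $\hat z_j$, and $\hat z_j=a_jz_j+b_j$ almost surely, with $a_j\ne0$.

All latent snapshot laws at times $t\ge1$ have positive densities. So this relation holds almost surely under every such snapshot of either model.

Coordinatewise affine changes preserve $\mathcal M(r,\Delta,\beta)$. Rescale the second model, and apply Theorem 4.1 with $O$ equal to the responsive block. If both decoders read only that block, then $\mathbf x$ is almost surely the same function of it in both models. ∎

**Proof of Theorem 5.1.**

**Step I: Concentration.** Each statistic is an average of $n$ independent vectors of norm at most $1$ in a Hilbert space. Its expected deviation is at most $n^{-1/2}$. By McDiarmid's inequality, the true model violates a given constraint in (3) with probability at most $e^{-x_k}$.

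There are at most $(d(q+2))^k$ constraints with a given $k\ge1$. A union bound shows that the true model fits with probability at least $1-\alpha$.

On that event, take any fitting model and put $\lambda=M_{B,S,v}-\hat M_{B,S,v}$. Then

$$
\|\lambda\|_{\mathrm{MMD}}\le C\,2^{b+|S|}\,\delta_n,\qquad \delta_n=\sqrt{\log(2d/\alpha)/n}.
$$

**Step II: From MMD to total variation.** Given the past, $\mathbf z_B^t$ is Gaussian. Its means are bounded by $2H$ and its variances lie in $[H^{-2},H^2]$.

The Fourier transform of $\lambda$ is therefore at most $2e^{-|\omega|^2/(2H^2)}$ in modulus. The density of $\lambda$ is at most $C^be^{-|z|^2/C}$ in modulus. Plancherel's theorem gives $\int\lambda^2\le C^b\|\lambda\|_{\mathrm{MMD}}$. By Hölder's inequality,

$$
\|\lambda\|\le\Big(\int\lambda^2\Big)^{1/4}\Big(\int|\lambda|^{2/3}\Big)^{3/4}\le C^b\,\|\lambda\|_{\mathrm{MMD}}^{1/4}.
$$

**Step III: Extrapolation.** Take each $\pi_i$ uniform. Then

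$$
G_S=\sum_v\prod_{i\in S}\big((q+1)\mathbf 1\{v_i=u_i^*\}-1\big)\,\big(M_{B,S,v}-\hat M_{B,S,v}\big).
$$

The absolute values of the coefficients sum to $(2q)^{|S|}$. Hence $\|G_S\|\le\delta_n^{1/4}L^{b+|S|}$, with $L$ depending only on $q$ and $H$. Lemmas B.1 and A.1 finish the proof. ∎

## Appendix C: Proof of Theorem 4.3

**Step I: A common construction.**

There are three kinds of program: *sources*, *gates* and *outputs*. Sources and gates have no parents. Any programs left over are isolated.

Every program starts from $\mathcal N(0,1)$. Its noise law is $\mathcal N(0,1)$ under label $0$, $\mathcal N(L,2)$ under label $1$, and $\mathcal N(0,2)$ under label $2$. Labels $1$ and $2$ remove all parents. So Assumption 4.3 holds.

Relative to label $0$, the two knockouts change the natural parameters by $(L/2,1/4)$ and $(0,1/4)$. These vectors are linearly independent, which gives the rank condition of [1].

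Each output $e$ has some source parents and $g$ private gates. Its unperturbed mechanism is

$$
f_e=\beta\,s_e\prod_{i\in\mathrm{pa}(e)}\chi_i(z_i),\qquad s_e\in\{\pm1\}.
$$

The functions $\chi_i$ are as follows.

- A source has $\chi(z)=\tanh(A\sin(\pi z/L))$. This is odd about both $0$ and $L$, so its law is symmetric under every label.
- A gate of type 1 has $\chi(z)=\tanh(Az)$. It is *on* under label $1$ and *off* otherwise.
- A gate of type 0 has $\chi(z)=\tanh(A(L-z))$. It is on under labels $0$ and $2$, and off under label $1$.

An off gate has a symmetric $\chi$. By taking $L$ large and then $A$ large, we can make $\chi$ arbitrarily close to $1$ in mean for on gates. At the same time, $|\chi|$ is arbitrarily close to $1$ in mean for unperturbed sources.

The two models differ only in the signs $s_e$, which are all $+1$ in the first model. The *target condition* switches every gate on, using labels $0$ and $1$, and leaves all other programs unperturbed.

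Call an output *active* if it is unperturbed and all its gates are on. Identify each output with the indicator vector of its source parents, over $\mathbb F_2$.

*Claim.* If the active outputs are linearly independent, the two models have the same snapshot law at every $t\ge2$.

By linear independence, we can flip the signs of some source values $\chi_i$ so that each active output is multiplied by its $s_e$. For every other unperturbed output, we correct the sign by flipping one of its private off gates. These flips preserve the joint law of the $\chi_i$. Finally, the sources and gates at time $t$ are independent of the outputs at time $t$. This proves the claim.

At $t=1$, the sources and gates feeding the outputs have their control laws. Adding the control condition to the design therefore covers $t=1$ as well.

**Step II: Part 1.**

Take $g=1$ and form $N=\lfloor d/(3k)\rfloor$ disjoint rings. Each ring has $k$ sources and $k$ outputs, and output $e$ reads sources $e$ and $e+1$ modulo $k$. In the second model, flip one sign in each ring.

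Every proper subset of the outputs of a ring is linearly independent. So the models agree unless all gates of some ring are on.

If all gates have type 1, this never happens at order below $k$. Now consider a design with fewer than $2^k$ conditions, counting the control. A condition switches on all gates of a ring for exactly one assignment of types. For each ring, choose an assignment that no condition of the design switches on.

Under the target condition, consider the product of the outputs of a ring. For suitable $L$ and $A$, its mean has absolute value at least $(\beta/2)^k$, with opposite signs in the two models. Its second moment is at most $2^k$.

By Chebyshev's inequality, the sign of the sum of these products over rings identifies the model with error at most $(8/\beta^2)^k/N$. This tends to zero for

$$
k=\Big\lfloor\frac{\log d}{2\log(8/\beta^2)}\Big\rfloor ,
$$

which proves part 1.

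**Step III: A sparse parity system.**

We use Gallager's ensemble [20]. Take $M$ outputs, where $M$ is a multiple of $\Delta$. Draw three independent uniform partitions of the outputs into groups of size $\Delta$, and attach one source to each group. Each output then has three source parents, and there are $3M/\Delta$ sources.

Suppose a nonempty set of outputs sums to zero. It meets every group in an even number of elements. So it has even size $2k$, and in each partition it is covered by $k$ groups. For $k\le M/\Delta$, the expected number of such sets is at most

$$
\binom M{2k}\left[\binom{M/\Delta}{k}\Big(\frac{k\Delta}M\Big)^{2k}\right]^3\le\Big(\frac{e^5\Delta^3k}{4M}\Big)^k .
$$

Since $e^5/400<1/2$, these bounds sum to less than $1$ over $1\le k\le M/(100\Delta^3)$. We can therefore fix the partitions so that any set of at most $\kappa M$ outputs is linearly independent, where $\kappa=1/(50\Delta^3)$.

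**Step IV: The target condition separates the models.**

Define the statistic

$$
Y=\max_{\epsilon\in\{\pm1\}^{3M/\Delta}}\ \sum_ez_e^t\prod_{\text{sources }i\in\mathrm{pa}(e)}\epsilon_i .
$$

In the first model, substitute $\epsilon_i=\operatorname{sign}\chi_i(z_i^{t-1})$. For large $L$ and $A$, each summand has mean at least $0.95\beta$ and variance at most $2$. Each depends on at most $3\Delta$ others. By Chebyshev's inequality, $Y>0.93\beta M$ with probability tending to $1$.

In the second model, draw the signs $s_e$ uniformly at random. Given the sources and gates, the sum for a fixed $\epsilon$ is sub-Gaussian with variance proxy $(1+\beta^2)M\le2M$. Since $\Delta\beta^2\ge10$,

$$
\Pr(Y>0.93\beta M)\le2^{3M/\Delta}e^{-0.93^2\beta^2M/4}\le e^{(0.208-0.216)\beta^2M}\to0 .
$$

Some fixed choice of signs attains this bound. The law of the outputs is the same for all $t\ge2$. Thus $\mathrm{TV}\to1$ under the target condition, for every assignment of gate types.

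**Step V: Parts 2 and 3.**

Choose the largest admissible $M$ with $M(1+g+3/\Delta)\le d$.

For part 2, take $g=1$ and give all gates type 1. A condition of order at most $\kappa M$ activates at most $\kappa M$ outputs, so the claim applies.

For part 3, take $g=\lceil3\log_2\Delta\rceil+9$, so that $2^g\ge e^2/\kappa$. Choose the gate types independently and uniformly. Under a fixed condition, each output has all its gates on with probability $2^{-g}$, independently of the others. Therefore

$$
\Pr(\text{more than }\kappa M\text{ outputs are active})\le\big(e\,2^{-g}/\kappa\big)^{\kappa M}\le e^{-\kappa M}.
$$

Take a design with at most $e^{\kappa M/2}$ conditions, together with the control. By a union bound, the claim applies to all of these conditions with probability $1-o(1)$. This proves part 3 for fixed designs.

For a random design, Fubini's theorem gives one assignment of types that works with probability $1-o(1)$ over the design. ∎

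## Appendix D: Proof of Proposition 4.4

Fix a condition. Let $P,\hat P$ be the two laws of $\mathbf z_O^t$.

**Step I: Small marginals agree.** Each $z_j^t$ depends only on the initial values, noises and labels of at most $(r+1)^t$ ancestors. Resetting all irrelevant labels to $0$ shows that

$$
P_B=\hat P_B\qquad\text{whenever }|B|\le m':=\Big\lfloor\frac m{2(r+1)^t}\Big\rfloor .
$$

By enlarging $C$, we may assume $m'\ge1$. In particular, the one-dimensional marginals $P_j$ agree.

Join two measured programs if they share an ancestor in either model. This graph has degree at most $D=2((r+1)(\Delta+1))^t$. Sets with no edge between them are independent in both models.

Define the signed measures

$$
w(B)=\mathbb E\bigotimes_{j\in B}\big(\delta_{z_j^t}-P_j\big),
$$

and define $\hat w(B)$ in the same way. They factor over the connected components of $B$, and they agree when $|B|\le m'$.

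**Step II: Large sets have small weight.** Split each update as in Lemma B.1. A closed update now depends on the label and on the program's own previous value.

Call a program *quiet* if all its $t$ updates are closed. This fails with probability at most $\tau=t\beta$, and we take $\tau\le1$.

Condition on all the open indicators. If $j$ and its children are quiet, then $z_j^t$ is independent of the other programs. Its conditional law is within $2\tau$ of $P_j$ in norm. So $j$ contributes a factor of norm at most $2\tau$ to $w(B)$. Any other $j$ contributes at most $2$.

Put $D'=(r+1)(\Delta+1)$. Greedily choose at least $|B|/D'$ elements $j\in B$ for which the sets $\{j\}\cup\mathrm{children}(j)$ are disjoint. The corresponding events are independent, so

$$
\|w(B)\|,\ \|\hat w(B)\|\le2^{|B|}\big((\Delta+2)\tau\big)^{|B|/D'},
$$

provided that $(\Delta+2)\tau\le1$.

**Step III: Resummation.** We have

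$$
\hat P=\sum_B\hat w(B)\otimes\bigotimes_{j\notin B}P_j .
$$

On each connected component of $B$, write $\hat w=w+(\hat w-w)$ and expand. Fix the family of components that carry a factor $\hat w-w$. The remaining terms sum to a probability measure. It is the marginal of $P$ on the programs neither in nor adjacent to that family, times $P_j$ on each adjacent program. The empty family contributes $P$ itself. Hence

$$
\|\hat P-P\|\le\exp\Big(\sum_{B\text{ connected},\ |B|>m'}\|\hat w(B)-w(B)\|\Big)-1 .
$$

There are at most $d(eD)^b$ connected sets of size $b$. Choose $\beta_0$ so that

$$
2eD\big((\Delta+2)t\beta_0\big)^{1/D'}\le\frac12 .
$$

The sum in the exponent is then at most $2d\,2^{-m'}$. Since $\mathrm{TV}\le1$ in any case, this proves the proposition. ∎
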